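# A Short Proof of Global Convergence of the Adaptive Feasible BB-like Method on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Jiang and Dai that their adaptive feasible Barzilai-Borwein-like method on the Stiefel manifold is globally convergent in the numerical sense. A short, self-contained proof is obtained by following a single subsequence along which the function values tend to their limit superior. The proof needs no estimate on the search curve, no mean value theorem, no monotonicity of the reference values and no summation. It requires the gradient to be continuous only, rather than Lipschitz continuous. An example on the sphere shows that the qualification "in the numerical sense" cannot be removed from the theorem. A tolerance in one test of the algorithm makes that qualification unnecessary.

## 1 Introduction

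We are concerned with the problem

$$\min_{X\in\mathbb R^{n\times p}}\ \mathcal F(X),\quad \text{s.t.}\quad X^{\mathsf T}X=I_p, \tag{1.1}$$

where $\mathcal F:\mathbb R^{n\times p}\to\mathbb R$ is differentiable. Its feasible set is the compact Stiefel manifold $\mathcal S_{n,p}$.

Wen and Yin [13] solved (1.1) by searching along feasible curves with Barzilai-Borwein (BB) stepsizes [2]. Jiang and Dai [9] combined a constraint preserving update scheme with the adaptive nonmonotone line search of Dai and Fletcher [4], obtaining the adaptive feasible BB-like (AFBB) method. Their main result [9, Theorem 4.1] assumes a Lipschitz continuous gradient. It states that the method either stops at a stationary point or drives the stationarity residual to zero along a subsequence. The result is asserted *in the numerical sense*, which means that every improvement of the best function value is at least the machine precision.

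In this paper, we firstly give a simpler proof of this theorem, with the same algorithm, convention and conclusion. The idea is as follows. The reference value of the line search is eventually a recent function value, so its limit superior is at most $M=\limsup_k\mathcal F(X_k)$. Near a nonstationary point, the next function value lies a fixed amount below the reference value, and so cannot approach $M$. Hence the predecessors of the iterates whose values approach $M$ must approach stationarity.

Secondly, we show that the numerical convention is an essential part of the theorem. Without it, the conclusion fails for a $C^\infty$ function on the sphere $\mathcal S_{3,1}$. This example is not used in the convergence proof.

In §2, we review the existing proofs and derive the facts we need about the update scheme. The method is stated in §3.1, its convergence is proved in §3.2, and the numerical convention is examined in §3.3. Some extensions are given in §4, and §5 concludes the paper.

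*Notation:* We write $\langle A,B\rangle=\mathrm{tr}(A^{\mathsf T}B)$, and $\|\cdot\|$ is the Frobenius norm. The Euclidean gradient of $\mathcal F$ at $X$ is $G=\mathcal D\mathcal F(X)$, and $e_i$ is the $i$-th unit vector. For an iterate $X_k$, we put $\mathcal F_k=\mathcal F(X_k)$. Throughout, $\mathcal D\mathcal F$ is assumed to be continuous on $\mathcal S_{n,p}$.

## 2 Preliminaries

### 2.1 Overview of existing convergence proofs

A convergence proof for a nonmonotone line search has to control both the stepsizes and the reference values.

*Control of the stepsizes.* Jiang and Dai [9] estimate the variation of the search curve and of its derivative. Together with the Lipschitz constant of the gradient, this gives an explicit lower bound on the stepsizes. Kanzow and Lehmann [10] use a local descent inequality, also derived from estimates on the curve. The other usual route is that of [1, Theorem 4.3.1], which applies the mean value theorem to the last rejected trial step when the stepsizes tend to zero. Following [1], Dai, Zhang and Zhou [3, Theorem 2.7] avoid the Lipschitz assumption for the averaging rule of Zhang and Hager [14].

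*Control of the reference values.* In [9], the iterations are divided into blocks between resets of the reference value. A fixed decrease is derived from block to block and then summed. Summation is also used in [3]. For the max-type rule, Grippo, Lampariello and Lucidi [7] show that the maximum over a moving window is monotone, hence convergent, and then examine the iterates preceding the maximizers. See [11, Lemmas 3.2 and 3.7] for a recent version of this argument, and [8] for nonmonotone line search on Riemannian manifolds. Donnini, Lapucci and Mansueto [5] use the same iterates to obtain a stationary accumulation point for curve searches.

Among these works, only [9] treats the Dai-Fletcher rule. Our proof borrows two ideas. Looking at the predecessors of high iterates comes from [7], and [5] is the closest use of it that we know. The persistence of an Armijo step near a nonstationary point is classical; see Polak [12]. The simplification comes from selecting the high iterates by the limit superior, which lets both ideas be applied at a single limit point without first proving that the reference values converge.

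### 2.2 Constraint preserving update scheme

Fix $\rho>0$. For $X\in\mathcal S_{n,p}$, let

$$D_\rho=D_\rho(X)=G-X\big(2\rho G^{\mathsf T}X+(1-2\rho)X^{\mathsf T}G\big),\qquad h(X)=\langle G,D_\rho\rangle .$$

Both are continuous on $\mathcal S_{n,p}$, and $D_\rho=0$ is the first-order optimality condition of (1.1). The update scheme of [9] is

$$\begin{cases}
W=-(I_n-XX^{\mathsf T})D_\rho,\\[2pt]
J(\tau)=I_p+\frac{\tau^2}{4}W^{\mathsf T}W+\frac{\tau}{2}X^{\mathsf T}D_\rho,\\[2pt]
Y(\tau;X)=(2X+\tau W)J(\tau)^{-1}-X.
\end{cases}\tag{2.1}$$

We only need to know that (2.1) is a feasible descent curve that depends continuously on $X$. This is essentially [9, Lemma 3.1(i), (ii)], and we prove it here for completeness.

**Lemma 2.1.** *The scheme (2.1) has the following properties:*

(i) *$Y$ is a continuous map from $\mathbb R\times\mathcal S_{n,p}$ to $\mathcal S_{n,p}$, and $Y(0;X)=X$;*

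(ii) *the derivative of $\mathcal F(Y(\tau;X))$ at $\tau=0$ is $-h(X)$, and $h(X)>0$ whenever $D_\rho(X)\ne0$.*

*Proof.* Put $A=X^{\mathsf T}G-G^{\mathsf T}X$. Then $W=-(I_n-XX^{\mathsf T})G$, $X^{\mathsf T}W=0$ and $D_\rho=2\rho XA-W$. Since $X^{\mathsf T}D_\rho=2\rho A$ is skew-symmetric, $J+J^{\mathsf T}=2I_p+\frac{\tau^2}{2}W^{\mathsf T}W$ is positive definite. Thus $J$ is invertible and $Y$ is continuous. From $YJ=X(2I_p-J)+\tau W$ we get

$$(YJ)^{\mathsf T}(YJ)=(2I_p-J)^{\mathsf T}(2I_p-J)+\tau^2W^{\mathsf T}W=J^{\mathsf T}J,$$

so $Y^{\mathsf T}Y=I_p$. As $J(0)=I_p$ and $J'(0)=\rho A$, we have $Y(0;X)=X$ and $Y'(0;X)=W-2\rho XA=-D_\rho$. Now (ii) follows from the chain rule and the identity $h(X)=\|W\|^2+\rho\|A\|^2$. ∎

## 3 The AFBB method and global convergence

### 3.1 The AFBB method

Let $L$ be a positive integer. The Dai-Fletcher rule starts from $\mathcal F_r=+\infty$, $\mathcal F_{\rm best}=\mathcal F_c=\mathcal F_0$ and $l=0$. Once $\mathcal F_{k+1}$ is known, it performs the update

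$$\begin{array}{l}
\text{if }\ \mathcal F_{k+1}<\mathcal F_{\rm best}\\
\qquad \mathcal F_{\rm best}:=\mathcal F_{k+1},\quad \mathcal F_c:=\mathcal F_{k+1},\quad l:=0;\\
\text{else}\\
\qquad \mathcal F_c:=\max\{\mathcal F_c,\mathcal F_{k+1}\},\quad l:=l+1;\\
\qquad \text{if } l=L,\ \text{ then }\ \mathcal F_r:=\mathcal F_c,\quad \mathcal F_c:=\mathcal F_{k+1},\quad l:=0.
\end{array}\tag{3.1}$$

We call the assignment $\mathcal F_r:=\mathcal F_c$ a *reset*. Let $R_k$ be the value of $\mathcal F_r$ at the start of iteration $k$, and write $D_{\rho,k}=D_\rho(X_k)$.

**Algorithm 3.1** (AFBB method [9, Algorithm 4.1], with stopping tolerance $\epsilon=0$)

- **Step 0.** Choose $X_0\in\mathcal S_{n,p}$, $\sigma,\delta\in(0,1)$ and $\epsilon_{\min},\epsilon_{\max},\Delta,\tau_0^{(1)}>0$. Set $k:=0$.
- **Step 1.** Stop if $D_{\rho,k}=0$.
- **Step 2.** Let $\tau_k$ be the largest $\tau\in\{\sigma^i\tau_k^{(1)}:i=0,1,\dots\}$ such that
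$$\mathcal F(Y(\tau;X_k))\le R_k-\delta\tau h(X_k).\tag{3.2}$$
- **Step 3.** Set $X_{k+1}=Y(\tau_k;X_k)$, apply (3.1), and set $k:=k+1$.
- **Step 4.** If $D_{\rho,k}\neq0$, compute a BB stepsize $\tau_k^{(0)}$ and set
$$\tau_k^{(1)}=\max\Big\{\frac{\epsilon_{\min}}{\|D_{\rho,k}\|},\ \min\Big\{\tau_k^{(0)},\frac{\epsilon_{\max}}{\|D_{\rho,k}\|},\Delta\Big\}\Big\}.\tag{3.3}$$
Return to Step 1.

In (3.2) we have corrected the misprint $\delta^{i_k}$ in [9, (4.3)] to $\sigma^{i_k}$. The trial stepsize is indexed by the iteration that uses it, as in the proof in [9]. The formula for $\tau_k^{(0)}$ plays no role below.

By induction, the algorithm is well defined and

$$\mathcal F_k\le R_k\quad\text{for all }k.\tag{3.4}$$

Indeed, if (3.4) holds at $k$, then Step 2 terminates by Lemma 2.1 and gives $\mathcal F_{k+1}\le R_k$. The next value $R_{k+1}$ is either $R_k$ or a maximum that includes $\mathcal F_{k+1}$.

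### 3.2 Convergence of the AFBB method

The numerical sense of [9, §4.2] is the following convention, which is spelled out there in the proof of Theorem 4.1.

**(N)** *There is a constant $\epsilon_{\rm mach}>0$ such that $\mathcal F_{k+1}<\mathcal F_{\rm best}$ in (3.1) implies $\mathcal F_{k+1}\le\mathcal F_{\rm best}-\epsilon_{\rm mach}$.*

**Theorem 3.1.** *Suppose that $\mathcal F$ is differentiable and $\mathcal D\mathcal F$ is continuous on $\mathcal S_{n,p}$. Under convention (N), Algorithm 3.1 either stops with $D_{\rho,k}=0$ or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|D_{\rho,k}\|=0.$$

*Proof.* Otherwise the sequence is infinite and $\inf_k\|D_{\rho,k}\|>0$. Since $\mathcal F$ is bounded on $\mathcal S_{n,p}$, the number $M=\limsup_k\mathcal F_k$ is finite, and by (N) the first branch of (3.1) is taken only finitely often. From then on, $\mathcal F_r$ is reset every $L$ iterations to one of the latest $L+1$ function values. Hence

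$$\limsup_{k\to\infty}R_k\le M.\tag{3.5}$$

The norms $\|D_{\rho,k}\|$ are bounded above and away from zero, so by (3.3) the $\tau_k^{(1)}$ lie in a compact subinterval of $(0,\infty)$. We can therefore choose an infinite index set $\mathcal K$ along which

$$\mathcal F_{k+1}\to M,\qquad X_k\to\bar X,\qquad \tau_k^{(1)}\to t>0.$$

Then $D_\rho(\bar X)\ne0$, so $h(\bar X)>0$. By Lemma 2.1(ii) and $\delta<1$, we can fix an integer $i\ge0$ so large that

$$\mathcal F\big(Y(\sigma^it;\bar X)\big)<\mathcal F(\bar X)-\delta\sigma^it\,h(\bar X).$$

By continuity, this inequality remains true with $(\tau_k^{(1)},X_k)$ in place of $(t,\bar X)$ for all large $k\in\mathcal K$. For these $k$, (3.4) shows that $\sigma^i\tau_k^{(1)}$ passes the test (3.2). Thus $\tau_k\ge\sigma^i\tau_k^{(1)}$ and

$$\mathcal F_{k+1}\le R_k-\delta\sigma^i\tau_k^{(1)}h(X_k).$$

Letting $k\to\infty$ in $\mathcal K$ and using (3.5), we obtain $M\le M-\delta\sigma^it\,h(\bar X)<M$, a contradiction. ∎

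Since a Lipschitz continuous gradient is continuous, Theorem 3.1 contains [9, Theorem 4.1].

Let us compare the proof with those of §2.1. Firstly, the search curve is differentiated only at $\tau=0$. The curve estimates and the explicit stepsize bound of [9] are not needed, nor is the analysis of rejected steps in [1].

Secondly, we never show that the reference values decrease. The observation (3.5) replaces both the summation of [3, 9] and the monotonicity argument of [7]. It also avoids a bookkeeping difficulty: consecutive windows of (3.1) share an endpoint, so a reset may leave $\mathcal F_r$ unchanged.

Finally, the proof is qualitative. Like the theorem of [9], it gives no rate of convergence.

### 3.3 Role of the numerical convention

One may ask whether (N) is only an artifact of the proof. It is not: ever smaller improvements of $\mathcal F_{\rm best}$ can prevent every reset, so that the line search never becomes active. The proof of the following result is given in Appendix A.

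**Proposition 3.1.** *Let $n=3$, $p=1$, $L\ge2$ and $\epsilon_{\min}\le\pi/4$. Let the other parameters and the rule for $\tau_k^{(0)}$ be arbitrary. Then there are a $C^\infty$ function $\mathcal F$ and a point $X_0$ such that Algorithm 3.1, run in exact arithmetic with $\tau_0^{(1)}=\epsilon_{\min}/\|D_{\rho,0}\|$, never stops and satisfies*

$$R_k=+\infty\ \text{ for all }k,\qquad \inf_k\|D_{\rho,k}\|>0.$$

This covers the values $L=3$ and $\epsilon_{\min}=10^{-8}$ used in [9, §6.1]. The gradient of a $C^\infty$ function is Lipschitz continuous on the sphere, so (N) can be deleted neither from Theorem 3.1 nor from [9, Theorem 4.1].

## 4 Several extensions

At first, we consider exact arithmetic. Convention (N) was used only to obtain (3.5), and (3.5) holds on every run with infinitely many resets. Indeed, each reset assigns to $\mathcal F_r$ a function value computed no earlier than the iteration of the preceding reset. Thus, for large $k$, $R_k=\mathcal F_{j(k)}$ with $j(k)\to\infty$. Infinitely many resets can be enforced by a small change in the algorithm.

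**Corollary 4.1.** *Fix $\gamma>0$ and replace the test $\mathcal F_{k+1}<\mathcal F_{\rm best}$ in (3.1) by $\mathcal F_{k+1}\le\mathcal F_{\rm best}-\gamma$. Then Theorem 3.1 holds without (N).*

*Proof.* Since $\mathcal F$ is bounded below on $\mathcal S_{n,p}$, the first branch is taken only finitely often. The rest of the proof is unchanged. ∎

Next, the reference values enter the proof only through (3.4) and (3.5). The conclusion therefore holds, without (N), for any rule satisfying

$$\mathcal F_k\le R_k\quad\text{and}\quad\limsup_k R_k\le\limsup_k\mathcal F_k.$$

One example is the max-type rule $R_k=\max_{k-m_k\le j\le k}\mathcal F_j$ of [7], even with unbounded memory, provided that $k-m_k\to\infty$. Another is $R_k=\mathcal F_k+\nu_k$ with $0\le\nu_k\to0$, a rule of the kind studied in [6].

Finally, the update scheme enters only through Lemma 2.1. Hence (2.1) may be replaced by $Y(\tau;X)=\mathrm{Retr}_X(-\tau D_\rho(X))$ for any smooth, globally defined retraction in the sense of [1].

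## 5 Conclusion

We have proved the convergence theorem of Jiang and Dai by applying the Armijo inequality at one limit point, selected through the limit superior of the function values. Continuity of the gradient suffices. The numerical convention in the original theorem is indispensable for the algorithm as stated, and a fixed tolerance in the update of the best value removes the need for it.

## Appendix A. Proof of Proposition 3.1

Put

$$\theta=2\arctan(\epsilon_{\min}/2)\in(0,\pi/4),\qquad r=(\pi-\theta)/4,\qquad \kappa=\epsilon_{\min}/\Delta.$$

For $x\in\mathcal S_{3,1}$, let $a(x)=\arccos(e_1^{\mathsf T}x)$ and $b(x)=\arccos(e_2^{\mathsf T}x)$ be the spherical distances to $e_1$ and $e_2$. Since $a+b\ge\pi/2>2r$, the closed caps $\{b\le r\}$ and $\{a\le r\}$ are disjoint. Using a cutoff function, choose $\mathcal F\in C^\infty(\mathbb R^3)$ with

$$\mathcal F(x)=-\kappa\,e_1^{\mathsf T}x\ \text{ near }\{b\le r\},\qquad \mathcal F(x)=\kappa\,(1-e_2^{\mathsf T}x)\ \text{ near }\{a\le r\}.$$

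Consider the following subsets of the sphere:

$$U=\{b<r,\ a<r+\theta,\ e_3^{\mathsf T}x>0\},\qquad V=\{a<r,\ b<r+\theta,\ e_3^{\mathsf T}x>0\}.$$

The set $U$ is nonempty. To see this, take the point of the arc from $e_1$ to $e_2$ with $a=\pi/4+\theta/2$ and $b=\pi/4-\theta/2$, and move it slightly toward $e_3$.

Let $x\in U$. Then $\pi/4<a(x)<\pi/2$ and $D_\rho=-\kappa(I_3-xx^{\mathsf T})e_1$, so

$$\kappa/\sqrt2\le\|D_\rho\|=\kappa\sin a(x)\le\kappa.\tag{A.1}$$

Thus $\Delta\le\epsilon_{\min}/\|D_\rho\|$, and (3.3) returns $\tau=\epsilon_{\min}/\|D_\rho\|$ whatever the BB stepsize is. In (2.1) we now have $W=-D_\rho$ and $J=1+\tan^2(\theta/2)$. The first trial point is therefore

$$y=x\cos\theta-\frac{D_\rho}{\|D_\rho\|}\sin\theta .$$

This is the point at distance $\theta$ from $x$ on the shortest arc from $x$ to $e_1$. As $\theta<a(x)$, it is a positive combination of $x$ and $e_1$, and so $e_3^{\mathsf T}y>0$. The great circle through $x$ and $e_1$ does not contain $e_2$, so the triangle inequality for $x,y,e_2$ is strict. Consequently,

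$$a(y)=a(x)-\theta,\qquad b(y)<b(x)+\theta,$$

and $y\in V$.

Exchanging the roles of $e_1$ and $e_2$, we see that the bounds on $\|D_\rho\|$ in (A.1) also hold on $V$. Likewise, the first trial point $z$ from $y$ lies in $U$ and satisfies $a(z)<a(y)+\theta=a(x)$. Since $\mathcal F=-\kappa\cos a$ on $U$, it follows that

$$\mathcal F(z)<\mathcal F(x)<0\le\mathcal F(y).\tag{A.2}$$

Now take $X_0\in U$. As long as $\mathcal F_r=+\infty$, every first trial point is accepted, and the iterates alternate between $U$ and $V$. By (A.2), each visit to $V$ raises $l$ from $0$ to $1<L$, and each return to $U$ improves $\mathcal F_{\rm best}$ and restores $l=0$. By induction, no reset ever occurs. Hence $R_k=+\infty$ and $\|D_{\rho,k}\|\ge\kappa/\sqrt2$ for all $k$. ∎

## References

1. Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press (2008)
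2. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
3. Dai, X., Zhang, L., Zhou, A.: Adaptive step size strategy for orthogonality constrained line search methods. arXiv:1906.02883 (2019)
4. Dai, Y.-H., Fletcher, R.: Projected Barzilai-Borwein methods for large-scale box-constrained quadratic programming. Numer. Math. **100**, 21–47 (2005)
5. Donnini, F., Lapucci, M., Mansueto, P.: Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches. arXiv:2505.19705 (2025)
6. Grapiglia, G.N., Sachs, E.W.: A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072 (2019)
7. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
8. Iannazzo, B., Porcelli, M.: The Riemannian Barzilai-Borwein method with nonmonotone line search and the matrix geometric mean computation. IMA J. Numer. Anal. **38**, 495–517 (2018)
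9. Jiang, B., Dai, Y.-H.: A framework of constraint preserving update schemes for optimization on Stiefel manifold. Math. Program. **153**, 535–575 (2015). Numbering follows arXiv:1301.0172, revision of August 25, 2014
10. Kanzow, C., Lehmann, L.: A nonmonotone descent method for optimization problems defined by upper-$\mathcal C^2$ functions over submanifolds. arXiv:2605.26909 (2026)
11. Liu, P., Mordukhovich, B., Shen, H.: Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320 (2026)
12. Polak, E.: Optimization: Algorithms and Consistent Approximations. Springer (1997)
13. Wen, Z., Yin, W.: A feasible method for optimization with orthogonality constraints. Math. Program. **142**, 397–434 (2013)
14. Zhang, H., Hager, W.W.: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. **14**, 1043–1056 (2004)
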